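# On the tightness of semidefinite programming bounds for graph bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

De Klerk, E.-Nagy and Sotirov derived two semidefinite programming (SDP) lower bounds on graph bandwidth from the quadratic assignment problem, and proved them tight for paths, cliques and complete bipartite graphs. We prove that both bounds are tight for all interval graphs without an induced copy of one six-vertex tree, and for all joins of two or more interval graphs. This includes all proper interval, trivially perfect and complete multipartite graphs. The stronger bound is also tight for complete $t$-ary trees, a case they left open. Both bounds can have a linear additive error on cographs, and the weaker one can also have such an error on interval graphs. A strengthening that uses polynomially many SDP problems of the same size is tight for all interval graphs and all cographs.

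**Keywords:** Graph bandwidth, semidefinite programming, quadratic assignment problem, interval graphs, cographs

## 1 Introduction

Consider a simple graph $G=(V,E)$ on $n$ vertices. A *numbering* is a bijection $\phi$ from $V$ to the set of *positions* $\{1,\dots,n\}$, and the *bandwidth* of $G$ is

$$\mathrm{bw}(G)=\min_\phi\ \max_{uv\in E}|\phi(u)-\phi(v)|.$$

Computing this number is NP-hard [9]. Exact results are available for some classes of graphs, among them:

- interval graphs, by a greedy algorithm [7, 14];
- cographs, by recursion over disjoint unions and joins [16];
- caterpillars with hairs of length at most 2, where the bandwidth equals the *local density* $\max_F\lceil(|F|-1)/\mathrm{diam}(F)\rceil$, taken over connected subgraphs $F$ with an edge ([1]; see also [6]);
- the complete $k$-level $t$-ary tree with $k,t\ge2$, which has bandwidth $\lceil (n-1)/(2k-2)\rceil$ [13].

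De Klerk, E.-Nagy and Sotirov [4] introduced two general lower bounds, $\mathrm{bw}_{ZKRW}\le\mathrm{bw}_{dKS}$. Their Theorem 4 states that both are tight for paths, cliques and complete bipartite graphs, the last case being proved by symmetry reduction. Van Dam and Sotirov [3] and Rendl, Sotirov and Truden [11] later developed partition-based SDP bounds that can be computed for larger graphs. We know of no extension of the tightness theorem to further infinite classes.

### Main results and outline

Let $H$ be the six-vertex tree with two adjacent vertices of degree three. We prove the following.

- The bound $\mathrm{bw}_{ZKRW}$ is tight for $H$-free interval graphs, for interval graphs of bandwidth at least $n/2$, and for joins of two or more interval graphs (Theorem 7). This contains [4, Theorem 4], and the proof uses no symmetry.
- The bound $\mathrm{bw}_{dKS}$ is tight for complete $t$-ary trees, which settles an open entry of [4, Table 1], and for diamond-free interval graphs. On every interval graph it is at least $\lfloor 3\,\mathrm{bw}/4\rfloor$ (Theorem 8).
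- Repeated fixing gives a bound $\mathrm{bw}_P$ that is tight for every graph built from interval graphs by disjoint unions and joins (Theorem 9).
- Theorem 7 does not extend to all cographs or to all interval graphs (Theorem 11).

Section 2 defines the bounds, Section 3 develops the tools, and Section 4 proves the theorems. All statements concern exact optimal values.

### Notation

A graph $F$ has $|F|$ vertices and clique number $\omega(F)$. A graph is *$F$-free* if it has no induced copy of $F$. The *diamond* is $K_4$ minus an edge. We write $G_1+G_2$ for the disjoint union, and $G_1\vee G_2$ for the *join*, which adds all edges between $G_1$ and $G_2$. *Cographs* are built from single vertices by these two operations.

Two nonempty vertex sets $S,T$ are *linked* if every vertex of $S$ is equal or adjacent to every vertex of $T$. The matrices $I$, $J$ and $E_{ii}$ are the identity, the all-ones matrix and the $i$-th diagonal matrix unit, all of order $n$.

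## 2 SDP relaxations for graph bandwidth

### 2.1 Relaxations by de Klerk, E.-Nagy and Sotirov

Let $A$ be the adjacency matrix of $G$. For an integer $b\ge0$, let $B$ be the 0–1 matrix with $B_{ij}=1$ exactly when $|i-j|\le b$. The relaxation of Zhao et al. [17], in the form given in [10], is

$$\begin{aligned}\max\ &\langle B\otimes A,Y\rangle\\ \text{s.t. }&\langle I\otimes E_{ii},Y\rangle=\langle E_{ii}\otimes I,Y\rangle=1,\quad i=1,\dots,n,\\ &\langle I\otimes(J-I)+(J-I)\otimes I,Y\rangle=0,\\ &\langle J\otimes J,Y\rangle=n^2,\quad Y\ge0,\quad Y\succeq0.\end{aligned}\tag{1}$$

Write a feasible $Y$ as the Gram matrix of vectors $x_{vi}$, one for each vertex $v$ and position $i$. The $n$ sums $\sum_i x_{vi}$ are unit vectors whose total has length $n$, so they coincide. The same holds for the sums $\sum_v x_{vi}$. Hence (1) has value $2|E|$ if and only if there are vectors $x_{vi}$ and a unit vector $e$ such that:

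- **(V1)** $\sum_i x_{vi}=e$ for each $v$, and $\sum_v x_{vi}=e$ for each $i$;
- **(V2)** $\langle x_{ui},x_{vj}\rangle\ge0$, with equality if exactly one of $u=v$ and $i=j$ holds;
- **(V3)** $\langle x_{ui},x_{vj}\rangle=0$ if $uv\in E$ and $|i-j|>b$.

We call such a system a *vector layout of width $b$*. Every numbering gives one, with vectors in $\{0,e\}$. In any vector layout $\langle x_{vi},e\rangle=\|x_{vi}\|^2$. We say that vertex $r$ is *fixed at $s$* if $x_{rs}=e$.

In this language, $\mathrm{bw}_{ZKRW}(G)$ is the least width of a vector layout. The bound $\mathrm{bw}_{dKS}(G)$, based on the fixing technique of [5], is the least $b$ such that each vertex is fixed at some position in some vector layout of width $b$. (The parameter $k$ in [4] is $b+1$.)

### 2.2 A strengthening by repeated fixing

For a numbering, every entry of $Y$ is 0 or 1, so an entry that cannot equal 1 may be set to 0. This is the probing rule of integer programming [12]. Setting an entry to 1 fixes one or two vertices. Two-vertex fixing was used for a related cut problem in [3].

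Call a set $R$ of entries of $Y$ *stable* for $b$ if each entry in $R$ equals 1 in some vector layout of width $b$ whose nonzero entries all belong to $R$. Define

$$\mathrm{bw}_P(G)=\min\{b:\ \text{there is a nonempty stable set for } b\}.$$

To test a value of $b$, start with all entries and repeatedly delete one that fails the condition. No member of a stable set is ever deleted. The test solves $O(n^8)$ SDP feasibility problems, each with a matrix variable of order $n^2$.

A numbering gives a stable set. Moreover, a nonempty stable set contains, for each vertex $r$, some diagonal entry $\|x_{rs}\|^2$, since these entries sum to 1. Therefore

$$\mathrm{bw}(G)\ge\mathrm{bw}_P(G)\ge\mathrm{bw}_{dKS}(G)\ge\mathrm{bw}_{ZKRW}(G).\tag{2}$$

## 3 Exploiting the order of the positions

### 3.1 Extreme positions

Take a vector layout of width $b$. The *support* of a nonempty set $S\subseteq V$ consists of the positions $i$ with $x_{vi}\ne0$ for some $v\in S$. Let $\mathrm{hi}(S)$ be its largest element. Counting from an extreme vertex of a numbering is a standard source of bandwidth bounds; see [2]. We apply that idea to supports.

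**Lemma 1** *Let $x$ be $e$ or a nonzero vector $x_{wj}$. If $P$ is a set of positions with $\langle x_{vi},x\rangle=0$ for all $v\in S$ and $i\notin P$, then $|S|\le|P|$.*

*Proof.* By (V1) and (V2),
$$|S|\,\|x\|^2=\sum_{i\in P}\sum_{v\in S}\langle x_{vi},x\rangle\le|P|\,\|x\|^2.\qquad\blacksquare$$

**Lemma 2** *If $S$ and $T$ are linked, then*
$$\mathrm{hi}(S)\le\mathrm{hi}(T)+b+1-|T|\qquad\text{and}\qquad |S|+|T|\le2(b+1).$$
*In particular, a clique has at most $b+1$ vertices.*

*Proof.* Put $j=\mathrm{hi}(S)$ and choose $w\in S$ with $x_{wj}\ne0$. For $v\in T$, the product $\langle x_{vi},x_{wj}\rangle$ vanishes unless $j-b\le i\le\mathrm{hi}(T)$. Lemma 1 gives the first inequality. Adding the same inequality with $S$ and $T$ exchanged gives the second. For a clique take $S=T$. ■

Reversing the positions preserves vector layouts, so there is a mirrored inequality for the smallest elements of supports. Applying both versions to single vertices along a path gives:

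$$\text{if $r$ is fixed at $s$ and $\mathrm{dist}(r,v)\le d$, then $v$ is supported in }[s-db,\,s+db].\tag{3}$$

### 3.2 Chains in interval graphs

Represent an interval graph by closed intervals $[\ell(v),\rho(v)]$, and identify vertices with their intervals. Let $M(\xi,\xi')$ be the set of intervals meeting $[\xi,\xi']$. For points $\xi_0\le\dots\le\xi_k$ with $k\ge0$, and for $1\le i\le k$, put

$$S=M(\xi_0,\xi_k),\quad S_i=M(\xi_{i-1},\xi_i),\quad T_i=\{v:v\supseteq[\xi_{i-1},\xi_i]\},\quad t_i=|T_i|.$$

The points form a *chain of length $k$* if every $T_i$ is nonempty. The chain is *$b$-overfull* if

$$|S|+t_1+\dots+t_k>(k+1)(b+1).\tag{4}$$

The sets $S_i$ and $T_i$ are linked, and $T_i\subseteq S_{i\pm1}$ whenever these are defined. In a vector layout of width $b$, Lemma 2 therefore gives $\tau_i:=b+1-t_i\ge0$ and $\mathrm{hi}(S_i)\le\mathrm{hi}(S_{i\pm1})+\tau_i$. Thus, for $1\le a\le k$,

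$$\mathrm{hi}(S)\le\mathrm{hi}(S_a)+\max\Big\{\sum_{i<a}\tau_i,\ \sum_{i>a}\tau_i\Big\}.\tag{5}$$

The next lemma extracts a certificate from the greedy algorithm of Kleitman and Vohra [7]; see also [14]. The method is theirs. We give a proof because we need this precise form.

**Lemma 3** *An interval graph with bandwidth greater than $b$ has a $b$-overfull chain.*

*Proof.* We choose vertices $v_1,v_2,\dots$ in turn. Let $R_i=\max_{j\le i}\rho(v_j)$, and for $i<p$ let
$$U(p,i)=\{v\notin\{v_1,\dots,v_{p-1}\}:\ \ell(v)\le R_i\}.$$
These sets increase with $i$. Before step $p$ we require

$$|U(p,i)|\le i+b+1-p\qquad\text{for }\max\{1,p-b-1\}\le i<p,\tag{6}$$

which is vacuous for $p=1$. Call $i$ *critical* at step $p$ if $i\ge p-b$ and equality holds in (6). The *pool* is $U(p,i)$ for the smallest critical $i$, or the set of all unchosen vertices if no index is critical. Let $v_p$ be a member of the pool with the smallest right endpoint.

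The vertex $v_p$ lies in $U(p,i)$ for every critical $i$. So the only requirement that can fail before step $p+1$ is $|U(p+1,p)|\le b$. If it never fails, then $U(i+b+1,i)=\emptyset$ whenever $i+b<n$. No $v_j$ with $j>i+b$ is then adjacent to $v_i$, contrary to the hypothesis. Hence we may stop at the first $p$ with $|U(p+1,p)|\ge b+1$.

Call $i$ a *record* if $i=1$ or $R_i>R_{i-1}$. A record satisfies $R_i=\rho(v_i)$. The final index $p$ is a record, since otherwise $U(p+1,p)\subseteq U(p,p-1)$, which has at most $b$ elements. An index $i$ that is critical at some step $p'$ is also a record, since otherwise $U(p',i-1)=U(p',i)$ would violate (6).

Starting from $p$, pass repeatedly from a step to its smallest critical index, until a step without a critical index is reached. This gives records $p_0<\dots<p_k=p$. Put $\xi_j=R_{p_j}=\rho(v_{p_j})$.

For $j\ge1$, every member of the pool $U(p_j,p_{j-1})$ contains $[\xi_{j-1},\xi_j]$. Hence
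$$t_j\ge b+1-(p_j-p_{j-1})\ge1.$$
The vertices $v_{p_0},\dots,v_p$ and those of $U(p+1,p)$ have left endpoint at most $\xi_k$. They have right endpoint at least $\xi_0$, because they were all in the pool at step $p_0$. Thus $|S|\ge p-p_0+b+2$. Adding these inequalities gives (4). ■

**Lemma 4** *Suppose that a shortest $b$-overfull chain of an interval graph $G$ has length $k\ge2$. Then:*

*(a) $T_i\cap T_{i+1}=\emptyset$ for $1\le i<k$;*

*(b) $G$ has an induced copy of $H$;*

*(c) if $G$ is diamond-free, then $t_i=1$ for all $i$.*

*Proof.* No chain of length 0 is overfull, so each point lies in at most $b+1$ intervals. If $T_i\cap T_{i+1}\ne\emptyset$, then deleting $\xi_i$ leaves a chain. It lowers the left side of (4) by $|T_i\cup T_{i+1}|\le b+1$, so the shorter chain is overfull. This contradiction proves (a).

Next, every open gap $(\xi_{i-1},\xi_i)$ of a shortest overfull chain contains an interval of $G$. Otherwise $M(\xi_0,\xi_{i-1})$ and $M(\xi_i,\xi_k)$ have union $S$ and intersection $T_i$. Each side of (4) is then the sum of the corresponding sides for the chains $\xi_0,\dots,\xi_{i-1}$ and $\xi_i,\dots,\xi_k$. One of these shorter chains would be overfull.

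Let $f_j,g_j\in T_j$ have the smallest right endpoint and the largest left endpoint, respectively. Define $f_0,g_{k+1}\in S$ in the same way. Fix $i\in\{1,\dots,k\}$. We have $\xi_{i-1}\le\rho(f_{i-1})<\xi_i$, by (a) if $i\ge2$ and by the preceding paragraph if $i=1$.

Move $\xi_{i-1}$ to $\rho(f_{i-1})$. This preserves $S$ and all $T_j$ with $j\ne i$, and it can only enlarge $T_i$. We obtain another shortest overfull chain. In that chain we may likewise move $\xi_i$ to $\ell(g_{i+1})$. The resulting gap contains an interval $o_i$. In terms of the original points,

$$\xi_{i-1}\le\rho(f_{i-1})<\ell(o_i)\le\rho(o_i)<\ell(g_{i+1})\le\xi_i.$$

So $f_{i-1},o_i,g_{i+1}$ are pairwise disjoint, and every member of $T_i$ meets all three. Two members of $T_i$ would give an induced diamond, which proves (c).

For (b), take $i=1,2$. The vertex $f_1$ has the independent neighbours $f_0,o_1,g_2$, and $g_2$ has the independent neighbours $f_1,o_2,g_3$. The intervals $f_0,o_1$ lie strictly to the left of $\xi_1$, and $o_2,g_3$ lie strictly to its right. These six vertices induce $H$. ■

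**Corollary 5** *Let $G$ be an interval graph that is $H$-free or has a universal vertex. If $\mathrm{bw}(G)>b$, then $G$ has linked sets $T\subseteq S$ with $|S|+|T|>2(b+1)$.*

*Proof.* Represent a universal vertex, if there is one, by an interval containing all the others. It then belongs to every $T_i$. In either case, Lemmas 3 and 4 give an overfull chain of length at most 1. Take $T=S$ for length 0 and $T=T_1$ for length 1. ■

### 3.3 Joins

Put $h(G)=\min\{\lfloor n/2\rfloor,\ n-1-\mathrm{bw}(G)\}$. The bandwidth of a join is known; see [8, 16]. The short proof below uses the description of the outer positions that appears, for example, in [15, Lemma 3.1].

**Lemma 6** *If $G=G_1\vee\dots\vee G_m$ with $m\ge2$, then $\mathrm{bw}(G)=n-1-\max_jh(G_j)$. In particular, for $t\ge1$,*

$$\mathrm{bw}(F\vee K_t)=t+\max\{\mathrm{bw}(F),\ \lceil|F|/2\rceil-1\}.\tag{7}$$

*Proof.* Let $1\le q\le n/2$, and consider the first and last $q$ positions. A graph on $n$ vertices has bandwidth at most $n-1-q$ exactly when it has distinct vertices $u_1,\dots,u_q,w_1,\dots,w_q$ with $u_i,w_j$ nonadjacent for all $i\le j$. So $h$ is the largest $q\ge0$ for which such vertices exist.

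The required non-edges form a connected graph, so in a join these vertices lie in one factor. Hence $h(G)=\max_jh(G_j)$. Finally, $V(G_1)$ and its complement are linked, so $n\le2(\mathrm{bw}(G)+1)$ by Lemma 2. This gives $h(G)=n-1-\mathrm{bw}(G)$. ■

## 4 Tightness of bounds for classes of graphs

### 4.1 Tightness of the bound $\mathrm{bw}_{ZKRW}$

#### $H$-free interval graphs

Let such a graph have a vector layout of width $b$. Lemma 2 rules out the linked sets of Corollary 5, so its bandwidth is at most $b$.

#### Joins, and interval graphs of large bandwidth

Let $G=G_1\vee\dots\vee G_m$ with $m\ge1$. Assume that each $G_j$ is an interval graph or satisfies $\mathrm{bw}(G_j)<|G_j|/2$. Take a vector layout of width $b$, and suppose that $q:=n-1-b$ satisfies $1\le q\le n/2$. We claim that

$$q\le h(G_j)\quad\text{for some }j.\tag{8}$$

The pairs $\{i,i+b+1\}$, $1\le i\le q$, partition the set $O=\{1,\dots,q\}\cup\{b+2,\dots,n\}$. Choose a factor $F=G_j$, with vertex set $W$, such that $z:=\sum_{v\in W}x_{v1}\ne0$. Put $z_i=\sum_{v\in W}x_{vi}$.

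If $|i-i'|>b$, then (V1) and (V3) give $\langle z_i,e-z_{i'}\rangle=0$, that is, $\langle z_i,z_{i'}\rangle=\|z_i\|^2$. By symmetry this product also equals $\|z_{i'}\|^2$, so $z_i=z_{i'}$. Comparing position 1 with $b+2,\dots,n$, and position $n$ with $1,\dots,q$, we find $z_i=z$ for all $i\in O$.

Let $c:W\to\mathbb R_{\ge0}$ satisfy $c(u)+c(w)\ge1$ for all distinct nonadjacent $u,w\in W$. Only such pairs can have $\langle x_{ui},x_{w,i+b+1}\rangle>0$. Therefore

$$q\|z\|^2=\sum_{i=1}^q\sum_{u,w\in W}\langle x_{ui},x_{w,i+b+1}\rangle\le\sum_{v\in W}c(v)\sum_{i\in O}\langle x_{vi},z\rangle\le\|z\|^2\sum_{v\in W}c(v).\tag{9}$$

The choice $c\equiv1/2$ gives $q\le\lfloor|F|/2\rfloor$. This proves (8) if $\mathrm{bw}(F)<|F|/2$, since then $h(F)=\lfloor|F|/2\rfloor$.

Now let $F$ be an interval graph, and suppose that $q>|F|-1-\mathrm{bw}(F)$. By (7), the interval graph $F\vee K_1$ has bandwidth greater than $|F|-q$. Apply Corollary 5 to it and delete the added vertex. This leaves sets $T\subseteq S\subseteq W$ with $|S|+|T|>2(|F|-q)$, where each vertex of $T$ is adjacent to all other vertices of $S$. Define $c=0$ on $T$, $c=1/2$ on $S\setminus T$, and $c=1$ on $W\setminus S$. This function is admissible in (9), and its sum is less than $q$. The contradiction proves (8).

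Suppose that $m\ge2$, and take $b=\mathrm{bw}_{ZKRW}(G)$. If $b=n-1$, the bound is tight. Otherwise $q\ge1$, and Lemma 2 gives $n\le2(b+1)$, that is, $q\le n/2$. Then (8) and Lemma 6 give $\mathrm{bw}(G)\le b$.

Suppose instead that $m=1$ and $G$ is an interval graph with $\mathrm{bw}(G)\ge n/2$. A vector layout of width $\mathrm{bw}(G)-1$ would have $q=n-\mathrm{bw}(G)\in[1,n/2]$ and $q>h(G)$, contradicting (8).

Together these arguments establish our main result.

**Theorem 7** *The equality $\mathrm{bw}_{ZKRW}(G)=\mathrm{bw}_{dKS}(G)=\mathrm{bw}(G)$ holds in each of the following cases:*

*(i) $G$ is an $H$-free interval graph;*

*(ii) $G$ is an interval graph with $\mathrm{bw}(G)\ge n/2$;*

*(iii) $G=G_1\vee\dots\vee G_m$ with $m\ge2$, where each $G_j$ is an interval graph or satisfies $\mathrm{bw}(G_j)<|G_j|/2$.*

The tree $H$ has an induced $K_{1,3}$ and an induced four-vertex path. Hence (i) covers all proper interval graphs, including paths and cliques, and all trivially perfect graphs, including threshold graphs. Edgeless factors in (iii) give all complete multipartite graphs.

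### 4.2 Tightness of the bound $\mathrm{bw}_{dKS}$

In this subsection $b=\mathrm{bw}_{dKS}(G)$, so any one vertex can be fixed in a vector layout of width $b$.

#### Complete $t$-ary trees

Fix the root of the complete $k$-level tree. By (3), all vertices are supported in a common set of at most $2(k-1)b+1$ positions. Lemma 1 gives $b\ge\lceil(n-1)/(2k-2)\rceil$, which is the bandwidth by [13].

#### Interval graphs

Let $w=\mathrm{bw}(G)\ge1$, and take a shortest $(w-1)$-overfull chain, so that

$$|S|+\sum_it_i\ge(k+1)w+1.\tag{10}$$

If $k\le1$, then Lemma 2 gives $b\ge w$. Assume therefore that $k\ge2$.

Choose $v_i\in T_i$ for each $i$. Consecutive $v_i$ are adjacent, and every vertex of $S$ is equal or adjacent to some $v_i$. Put $m=\lceil k/2\rceil$ and fix $v_m$, say at $s$. If $k$ is odd, then $S$ is supported in $[s-mb,s+mb]$ by (3).

If $k$ is even, every vertex of $S$ at distance more than $m$ from $v_m$ is adjacent to $v_k$. Choose $j$ with $x=x_{v_kj}\ne0$. Then $|j-s|\le mb$, and Lemma 1 applies to $x$ with
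$$P=[s-mb,s+mb]\cup[j-b,j+b].$$

In both cases $|S|\le(k+1)b+1$, so (10) yields
$$(k+1)(w-b)\le\sum_it_i.$$
If $G$ is diamond-free, the right side equals $k$ by Lemma 4(c), and $b=w$. In general Lemma 4(a) gives $t_i+t_{i+1}\le\omega(G)$, and hence $t_1,t_k<\omega(G)$. Thus $2\sum_it_i<(k+1)\omega(G)$ and $w-b<\omega(G)/2$.

For a multiplicative estimate, choose $a$ so that both sums in (5) are at most $\frac12\sum_i\tau_i$. Take a layout in which $v_a$ is fixed, say at $s'$. Then $S_a$ is supported in $[s'-b,s'+b]$. By (5), its mirror image and Lemma 1, we have $|S|\le2b+1+\sum_i\tau_i$. Now (10) gives $(k+1)w<(k+2)(b+1)$, and so $b+1>3w/4$.

We collect these findings.

**Theorem 8** *The bound $\mathrm{bw}_{dKS}$ is tight for all complete $t$-ary trees and all diamond-free interval graphs. Every interval graph $G$ satisfies*
$$\mathrm{bw}_{dKS}(G)>\mathrm{bw}(G)-\tfrac12\omega(G)\qquad\text{and}\qquad\mathrm{bw}_{dKS}(G)\ge\left\lfloor\tfrac34\mathrm{bw}(G)\right\rfloor.$$

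### 4.3 Tightness of the bound $\mathrm{bw}_P$

Let $b=\mathrm{bw}_P(G)$, and let $R$ be a nonempty stable set for $b$. All layouts in this subsection have width $b$ and have their nonzero entries in $R$.

Given a nonempty set $S\subseteq V$, let $\mu$ be the smallest position such that the diagonal entry $\|x_{u\mu}\|^2$ belongs to $R$ for some $u\in S$. Stability gives a layout with $u$ fixed at $\mu$. The support of $S$ in this layout begins at $\mu$, so Lemma 1 gives

$$|S|\le\mathrm{hi}(S)-\mu+1.\tag{11}$$

#### Local density

If $S$ is the vertex set of a connected subgraph of diameter $d$, then (3) and (11) give $|S|\le db+1$. So $b$ is at least the local density of $G$.

#### Interval graphs

Suppose that an induced interval subgraph of $G$ has bandwidth greater than $b$. By Lemma 3 it has a $b$-overfull chain, and $k\ge1$ by Lemma 2. Apply (11) to the set $S$ of this chain, and choose $a$ with $u\in S_a$.

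We have $\mathrm{hi}(T_a)\le\mu+b$ by (3), and then $\mathrm{hi}(S_a)\le\mu+b+\tau_a$ by Lemma 2. Now (5) and (11) give $|S|\le b+1+\sum_i\tau_i$, contradicting (4). Hence every induced interval subgraph of $G$ has bandwidth at most $b$.

#### Disjoint unions and joins

Let $G$ be built from interval graphs by binary disjoint unions and joins. For the vertex set $W$ of a graph occurring in the construction, let $N(W)$ be the set of its neighbours outside $W$, and put $t=|N(W)|$. Every vertex of $N(W)$ is adjacent to all of $W$.

Call a pair of vertices $u,v$ *far* if $R$ contains an entry $\langle x_{ui},x_{vj}\rangle$ with $|i-j|>b$. The vertices of a far pair are distinct and nonadjacent. We prove by induction along the construction that

$$\text{if $t=0$ or $W$ contains a far pair, then }\ \mathrm{bw}(G[W]\vee K_t)\le b.\tag{12}$$

For $W=V$ this says that $\mathrm{bw}(G)\le b$.

Obtain $G_W$ from $G$ by joining all pairs of distinct vertices that are not far and making $N(W)$ a clique. Under the hypothesis of (12), $G_W$ has a vector layout of width $b$. If $t=0$, any of our layouts will do. Otherwise use stability to fix a far pair of $W$ at positions $i$ and $j>i+b$. Then $N(W)$ is supported in $[j-b,i+b]$, an interval of length less than $b$, so (V3) holds for $G_W$. We may therefore apply Lemma 2 in $G_W$. There are three cases.

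*Case (i): $G[W]$ is one of the initial interval graphs.* The case $t=0$ was treated above. If $t\ge1$, then $G[W]\vee K_t$ is an interval graph with a universal vertex, and it is a subgraph of $G_W$. Corollary 5 and Lemma 2 give (12).

*Case (ii): $G[W]=G[W_1]\vee G[W_2]$.* If $W$ has no far pair, then $t=0$ and $W$ is a clique of $G_W$, so $|W|\le b+1$. Otherwise a far pair lies in one part, say $W_1$. Since $N(W_1)=N(W)\cup W_2$, induction bounds the bandwidth of $G[W_1]\vee K_{t+|W_2|}$ by $b$. This graph contains $G[W]\vee K_t$.

*Case (iii): $G[W]=G[W_1]+G[W_2]$.* Here $N(W_1)=N(W_2)=N(W)$. If $t=0$, apply induction to both parts.

Let $t\ge1$. Then $\mathrm{bw}(G[W_j])\le b-t$ for $j=1,2$. This follows from induction and (7) if $W_j$ has a far pair. Otherwise it holds because $W_j\cup N(W)$ is a clique of $G_W$. In addition, $W\cup N(W)$ and $N(W)$ are linked in $G_W$, so $|W|+2t\le2(b+1)$. Formula (7) now gives (12).

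This completes the proof of the following statement.

**Theorem 9** *The bound $\mathrm{bw}_P$ is tight for every graph built from interval graphs by disjoint unions and joins, in particular for all interval graphs and all cographs. It is also tight whenever the bandwidth equals the local density, in particular for caterpillars with hairs of length at most 2.*

### 4.4 Negative results

We construct vector layouts from random tables that count the vertices of each class in each block of positions. The counts may be negative, provided that their second moments are nonnegative.

**Lemma 10** *Partition the vertices into nonempty classes $V_\alpha$ and the positions into nonempty blocks $P_\beta$. Let $y_{\alpha\beta}$ be integer-valued random variables on a finite probability space such that, for all indices,*
$$\sum_\beta y_{\alpha\beta}=|V_\alpha|,\qquad\sum_\alpha y_{\alpha\beta}=|P_\beta|,\qquad\mathbb E[y_{\alpha\beta}y_{\alpha'\beta'}]\ge0.$$
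*View random variables as vectors with inner product $\mathbb E[yy']$, and let $e=1$. Then, in a larger Euclidean space, there are vectors satisfying (V1) and (V2) with $\sum_{v\in V_\alpha,\,i\in P_\beta}x_{vi}=y_{\alpha\beta}$.*

*Proof.* Integrality gives $\|y\|^2\ge\langle y,e\rangle$ for every table entry $y$. We split rows and columns while preserving this inequality and the nonnegativity of all inner products.

Consider a row $(y_\beta)$ with sum $te$, where $t\ge2$. The matrix
$$L_{\beta\beta'}=\delta_{\beta\beta'}\langle y_\beta,e\rangle/t-\langle y_\beta,y_{\beta'}\rangle/t^2$$
has zero row sums and nonpositive off-diagonal entries. It is therefore the Gram matrix of vectors $z_\beta$ with sum zero. Take unit vectors $s_1,\dots,s_t$ with pairwise inner products $-1/(t-1)$. Replace the row by the $t$ rows
$$y^a_\beta=y_\beta/t+s_a\otimes z_\beta,\qquad a=1,\dots,t,$$
where the second term lies in a new orthogonal summand.

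Each new row sums to $e$, and $\sum_ay^a_\beta=y_\beta$. Inner products with $e$ and with the other rows are divided by $t$. For $a\ne a'$,
$$\langle y^a_\beta,y^a_{\beta'}\rangle=\frac{\delta_{\beta\beta'}\langle y_\beta,e\rangle}{t},\qquad\langle y^a_\beta,y^{a'}_{\beta'}\rangle=\frac{\langle y_\beta,y_{\beta'}\rangle-\delta_{\beta\beta'}\langle y_\beta,e\rangle}{t(t-1)}\ge0.$$
So both properties are preserved.

After all rows and then all columns have been split, (V1) holds. The inequality $\|x_{vi}\|^2\ge\langle x_{vi},e\rangle$ and nonnegativity then force the zeros in (V2). ■

By nonnegativity, if two table entries are orthogonal, then so are the vectors into which they are split. We use this to check (V3).

#### Cographs

For an even integer $M>0$, put $m=15M+1$ and consider the connected cograph
$$G=K_1\vee\big(K_{m,m,m,m}+(8M+1)K_1\big).$$
It has $n=68M+6$ vertices. Lemma 6, applied to the subgraph $K_{1,m,m,m,m}$, gives $\mathrm{bw}(G)\ge105M/2+4$. We show that $\mathrm{bw}_{dKS}(G)\le b:=n-1-16M=52M+5$.

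Let $r$ be any vertex. Set aside six vertices, including $r$: the universal vertex, one vertex from each of the four parts, and one of the remaining $8M+1$ vertices. This leaves classes $V_1,\dots,V_4$ of size $15M$ and a class $V_0$ of size $8M$.

Divide the positions, from left to right, into blocks $P_1,P_2,P_0$, six single positions, and blocks $P_3,P_4$. Here $|P_0|=36M$ and $|P_1|=\dots=|P_4|=8M$. Positions at distance greater than $b$ occur only in the block pairs $(P_1,P_3)$, $(P_1,P_4)$ and $(P_2,P_4)$. Assign the six chosen vertices deterministically to the single positions.

Let $\gamma,\gamma'\in\{1,2,3,4\}$ and $\eta\in\{-1,1\}$ be independent and uniform. Let $\chi_c$ and $\chi'_c$ be the indicators of $\gamma=c$ and $\gamma'=c$. Use the following table.

| | $P_1$ | $P_2$ | $P_0$ | $P_3$ | $P_4$ |
|---|---|---|---|---|---|
| $V_c$, $1\le c\le4$ | $M(4\chi_c+\eta)$ | $8M\chi'_c$ | $M(15-12\chi_c-12\chi'_c)$ | $8M\chi_c$ | $M(4\chi'_c-\eta)$ |
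| $V_0$ | $4M(1-\eta)$ | $0$ | $0$ | $0$ | $4M(1+\eta)$ |

The row and column sums are as required. For $1\le c,d\le4$, we have $\mathbb E[\chi_c\chi_d]=\delta_{cd}/4$ and $\mathbb E[\chi_c\chi'_d]=1/16$. The variable $\eta$ is orthogonal to all functions of $\gamma,\gamma'$.

Outside column $P_0$, a negative term can thus arise only when two entries contain $\eta$ with opposite signs. Such products have expectation zero, since
$$\mathbb E[(4\chi_c+\eta)(4\chi'_d-\eta)]=\mathbb E[(4\chi_c+\eta)(1-\eta)]=\mathbb E[(1+\eta)(4\chi'_d-\eta)]=\mathbb E[1-\eta^2]=0.$$

For column $P_0$ we compute
$$\mathbb E[y_{c0}\chi_d]=\mathbb E[y_{c0}\chi'_d]=3M(1-\delta_{cd}),\qquad\mathbb E[y_{c0}]=9M,\qquad\mathbb E[y_{c0}y_{d0}]\ge(135-72)M^2.$$
Hence all second moments are nonnegative.

For $c\ne d$, the products $y_{c1}y_{d3}$, $y_{c1}y_{d4}$ and $y_{c2}y_{d4}$ have expectation zero. Lemma 10 therefore gives a vector layout of width $b$ with $r$ fixed. It follows that $\mathrm{bw}(G)-\mathrm{bw}_{dKS}(G)\ge M/2-1$.

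#### Interval graphs

Let $g>0$ be a small rational number, and let $M$ be a positive multiple of its denominator. Take adjacent vertices $u$ and $v$, each with $(15+g)M$ pendant leaves, and add $(10-2g)M+4$ isolated vertices. This is an interval graph with $n=40M+6$. Its nontrivial component has diameter 3, so its bandwidth exceeds $10M+2gM/3$. We construct a vector layout of width $10M+3$.

Divide the positions into consecutive blocks $Q_0,P_1,Q_1,P_2,Q_2,P_3,Q_3$ with $|Q_j|=10M$ and $|P_i|=2$. An outcome $(p,q,a,c)$ puts $u$ in $P_p$ and $v$ in $P_q$. It assigns to $Q_j$ the counts $Ma_j$ for the leaves of $u$, $Mc_j$ for the leaves of $v$, and $Md_j$ for the isolated vertices, where $d_j=10-a_j-c_j$. Isolated vertices also fill the rest of each $P_i$. Start with two weighted outcomes.

| Outcome | Weight | $(p,q)$ | $(a_0,a_1,a_2,a_3)$ | $(c_0,c_1,c_2,c_3)$ |
|---|---|---|---|---|
| I | $1$ | $(1,2)$ | $(10+2g,\ 5+39g,\ -40g,\ 0)$ | $(-4g,\ 5-39g,\ 10+40g,\ 4g)$ |
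| II | $4g$ | $(1,1)$ | $(8+g,\ -19,\ 25,\ 1)$ | $(2+g,\ 29,\ -15,\ -1)$ |

Include their images, with the same weights, under the group generated by two operations. The first exchanges $(p,a)$ with $(q,c)$. The second replaces $p,q$ by $4-p,4-q$ and reverses $a$ and $c$. This gives eight outcomes, each with the required row and column sums and with $d_1=d_2=0$.

Let $p_i,q_i$ be the indicators of $p=i$ and $q=i$. Write $[y,y']$ for the weighted sum of $yy'$ over the outcomes, which is a positive multiple of its expectation. Direct substitution gives
$$[p_1,a_2]=[p_1,a_3]=[p_2,a_0]=[p_1,q_3]=0.\tag{13}$$
These identities and their images give (V3) for width $10M+3$.

It remains to check that all brackets of the variables $p_i,q_i,a_j,c_j,d_0,d_3$ are nonnegative. This also covers the isolated vertices in $P_i$, whose count is $\sum_{i'\ne i}(p_{i'}+q_{i'})$. Brackets of two indicators are clearly nonnegative.

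At $g=0$ only the four images of I have positive weight, and all variables are nonnegative on them. If two variables are positive on a common image, their bracket stays positive for small $g$. The variables are positive on the following numbers of images:

- $a_1,a_2,c_1,c_2$ on three each;
- $p_2,q_2,d_0,d_3$ on two each, with no common image only for the pairs $(p_2,q_2)$ and $(d_0,d_3)$;
- all others on one each, those positive on I itself being $p_1$ and $a_0$.

Up to symmetry and (13), nine brackets are left. Each equals $\lambda g+O(g^2)$, with $\lambda$ as follows.

| Bracket | $[p_1,c_0]$ | $[p_1,c_3]$ | $[p_1,d_0]$ | $[a_0,a_2]$ | $[a_0,a_3]$ | $[a_0,c_0]$ | $[a_0,c_3]$ | $[a_0,d_0]$ | $[d_0,d_3]$ |
|---|---|---|---|---|---|---|---|---|---|
| From images of I | $-4$ | $4$ | $2$ | $-420$ | $0$ | $-80$ | $80$ | $60$ | $80$ |
| From images of II | $40$ | $0$ | $0$ | $488$ | $48$ | $120$ | $-48$ | $0$ | $0$ |
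| $\lambda$ | $36$ | $4$ | $2$ | $68$ | $48$ | $40$ | $32$ | $60$ | $80$ |

Every $\lambda$ is positive. So Lemma 10 applies for a sufficiently small fixed $g$, independent of $M$. It gives $\mathrm{bw}(G)-\mathrm{bw}_{ZKRW}(G)>2gM/3-3$.

The two constructions prove our last result.

**Theorem 11** *There are infinitely many connected cographs with $\mathrm{bw}-\mathrm{bw}_{dKS}=\Omega(n)$. There are infinitely many interval graphs, each a double star together with isolated vertices, with $\mathrm{bw}-\mathrm{bw}_{ZKRW}=\Omega(n)$.*

By Theorem 8, the second family also separates $\mathrm{bw}_{ZKRW}$ from $\mathrm{bw}_{dKS}$ by $\Omega(n)$. Table 1 gives an overview.

| | $H$-free interval | Joins of two or more interval graphs | Diamond-free interval | Complete $t$-ary trees | Interval | Cographs |
|---|---|---|---|---|---|---|
| $\mathrm{bw}_{ZKRW}$ | ✓ | ✓ | × | – | × | × |
| $\mathrm{bw}_{dKS}$ | ✓ | ✓ | ✓ | ✓ | ? | × |
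| $\mathrm{bw}_P$ | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ |

Table 1: Results of Section 4. A ✓ marks tightness on the whole class, × a counterexample, ? an open case, and – a case not examined here.

## 5 Conclusion and summary

The tightness theorem of [4] extends from paths, cliques and complete bipartite graphs to all $H$-free interval graphs and all joins of two or more interval graphs, with the relaxation unchanged. Fixing one vertex adds the complete $t$-ary trees and the diamond-free interval graphs. Repeated fixing of up to two vertices gives all interval graphs and all cographs, whereas a single fixing does not suffice for cographs. We have not determined whether $\mathrm{bw}_{dKS}$ is tight for every interval graph, and we do not settle the questions of [4] on rectangular grids.
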